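# Outcome-Free Weighting with a Dimension-Reduced Propensity Score: A Threshold of One Quarter of a Derivative per Index

Claude

*Autonomous unpublished manuscript*

**Summary.** An average treatment effect is often estimated by reducing the covariates to a few linear indices, fitting a propensity score to them, and weighting the outcomes. No outcome is consulted in forming the weights. We determine how much smoothness such *outcome-free* weighting needs to escape the curse of dimensionality uniformly, when the indices may be weak or redundant. We assume bounded outcomes and a fixed number $p$ of covariates, whose unknown density is bounded away from zero and infinity on a ball. The propensity score depends on $d<p$ unknown indices through an unknown bounded logit of Hölder smoothness $\alpha>d/2$. If the outcome regressions and the covariate density both have smoothness above $d/4$, we construct outcome-free weights that are uniformly semiparametrically efficient, for every $p$. If either smoothness is below $d/4$, then for all sufficiently large $p$ no outcome-free weights have worst-case root mean squared error of order $n^{-1/2}$, although an estimator that is nonlinear in the outcomes does. For outcome smoothness $s\le d/4$, a density at least as smooth, and $p>2\alpha+d-2s$, the best outcome-free rate is $n^{-2(\alpha+s)/(4\alpha+d)}$, up to logarithmic factors.

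**Key words:** Average treatment effect; Dimension reduction; Minimax rate; Propensity score; Semiparametric efficiency; Weak identification.

## 1. Introduction

There are good reasons to adjust for confounding without looking at the outcomes. The adjustment cannot be steered toward a desired answer (Rubin, 2008), and one set of weights serves every outcome in a study. Inverse probability weighting, matching, subclassification and regression adjustment by a linear smoother all have this form, provided that they are tuned on covariates and treatments only.

With many covariates, some structure is needed to build the weights. Liu, Ma and Wang (2018) let the propensity score be an unknown function of $d$ linear combinations of the covariates and left the outcome unmodeled. Their aim was to keep much of the robustness of nonparametric weighting (Hirano et al., 2003) while avoiding its curse of dimensionality. They regarded a loss of efficiency as the price of this compromise, and they left open how estimators based on nested propensity models compare. Related methods were studied by Luo and Zhu (2020), Ghosh et al. (2021) and Huang et al. (2022).

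This theory treats the indices as identified. In practice an index may be weak, or the analyst may include a spare one as a precaution. The usual guarantees that dispense with identification require smoothness that grows with $p$. For a link of smoothness $\alpha$ and outcome regressions of smoothness $s$, the product-rate condition for doubly robust estimation (Chernozhukov et al., 2018) becomes $s>pd/(4\alpha)$. If the index structure is ignored, root-$n$ estimation requires $\alpha+s\ge p/2$ (Robins et al., 2009). Yu and Wang (2020) study rate-optimal weighting in that unstructured problem.

More is possible if the adjustment may depend on the outcomes. Wang and Shah (2024) and Gu (2026) calibrate auxiliary outcome values across samples, which leaves a remainder quadratic in the propensity estimation error. Wang et al. (2026) select projection directions with the help of the outcomes. These results leave open whether access to the outcomes is necessary.

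We answer this question for fixed $p$, bounded outcomes, a nondegenerate covariate density on a ball, and $\alpha>d/2$. The answer turns on the number $d/4$. When the outcome regressions and the covariate density are both smoother than this, outcome-free weights attain the efficiency bound of Hahn (1998), uniformly and with no identification condition. When either is rougher and $p$ is large enough, every outcome-free weighting estimator loses a power of $n$ in worst-case mean squared error. To our knowledge, neither statement was previously known.

The following heuristic explains the threshold. A ripple of wavelength $h$ in a function of $d$ indices cannot be detected if its amplitude is below about $n^{-1/2}h^{-d/4}$ (Ingster and Suslina, 2003). It can be confounded with an outcome component of amplitude $h^s$, which gives a bias of $n^{-1/2}h^{s-d/4}$. Weights that see neither the ripple nor the outcome must guard against all directions at once, and this is a $p$-dimensional task.

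Our construction selects the indices by estimating the *bias* of each candidate fit at every resolution. Estimating a squared bias has the $d/4$ elbow familiar from quadratic functionals (Bickel and Ritov, 1988). Second-order statistics were used to assess the bias of causal estimators by Liu, Mukherjee and Robins (2020). The key step here is to show that $O(k^d)$ test functions suffice at resolution $k$, for an unknown covariate density and uniformly in the angle between the candidate and the true indices.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. An Outcome-Free Estimator of the Average Treatment Effect

### 2.1. Notation and Setup

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=TY^*(1)+(1-T)Y^*(0)$. The target is $\tau=E\{Y^*(1)-Y^*(0)\}$. Let $\pi(x)=\mathrm{pr}(T=1\mid X=x)$, and let $\mu_1,\mu_0$ be the regressions of $Y^*(1),Y^*(0)$ on $X$.

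Let $\Lambda$ be the uniform distribution on the unit ball $\Omega\subset\mathbb R^p$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Lambda)$. For $u>0$, the class $C^u(M)$ consists of functions on Euclidean space whose derivatives up to order $\lceil u\rceil-1$ are bounded by $M$, the highest ones being Hölder of order $u-\lceil u\rceil+1$ with constant $M$. The class $C^0(M)$ consists of measurable functions bounded by $M$. A function on $\Omega$ belongs to one of these classes if it has an extension that does.

Fix $1\le d<p$, $\alpha>d/2$, $s,\gamma\ge0$ and $M\ge2$. The model $\mathcal M$ consists of all laws satisfying the following conditions.

* **(C1)** $\{Y^*(0),Y^*(1)\}$ is independent of $T$ given $X$, and both potential outcomes lie in $[-1,1]$.
* **(C2)** $\pi(x)=\mathrm{expit}\{\eta(\beta^{\rm T}x)\}$ for some $\eta\in C^\alpha(M)$ and some $p\times d$ matrix $\beta$ with $\beta^{\rm T}\beta=I_d$.
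* **(C3)** $X$ has a density $f\in C^\gamma(M)$ with respect to $\Lambda$, and $f\ge1/M$.
* **(C4)** $\mu_0,\mu_1\in C^s(M)$.

The link may be constant in some or all directions, so $\beta$ need not be identified.

An estimator is an **outcome-free weighting estimator** if
$$\widehat\tau=\sum_{i=1}^nW_iY_i,$$
where the $W_i$ are arbitrary measurable functions of $(X_j,T_j)_{j\le n}$. We study
$$R_n=\inf_{W}\ \sup_{P\in\mathcal M}\ \{E_P(\widehat\tau-\tau)^2\}^{1/2}.$$

Put $\ell=\log n$ and $s_*=\min(s,\gamma)$. If $s_*\le d/4$, let $t=s_*$. Otherwise fix any $t$ with $d/4<t<\min(s_*,\alpha)$. Constants $c,C$, and those implicit in $\lesssim$, depend only on $(p,d,\alpha,s,\gamma,t,M)$. All statements are for sufficiently large $n$, and all $o(\cdot)$ terms are uniform over $\mathcal M$.

### 2.2. Estimation of the Propensity Score

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $x$, and let $\Pi_k$ be the orthogonal projection onto it in $L^2(\Lambda)$. For any other subspace $U$, write $\Pi_U$ for the projection. Let $N$ be a power of two within a factor of two of $n^{2/(4\alpha+d)}$, and let $\mathcal K=\{1,2,4,\ldots,2N\}$. Define
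$$L_N=\sum_{k\ge0}\chi(k/N)(\Pi_k-\Pi_{k-1}),\qquad \Pi_{-1}=0,$$
where $\chi$ is infinitely differentiable, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$.

Throughout, $A$ and $A'$ denote $p\times d$ matrices with orthonormal columns. Let $\mathcal A$ be an $n^{-2}$-net of such matrices in operator norm, with $|\mathcal A|\lesssim n^{2pd}$. Let $V_{A,k}$ be the polynomials of degree at most $k$ in $A^{\rm T}x$, and set
$$U_k(A,A')=V_{A,k}+V_{A',k}.$$
This space has dimension $O(k^d)$.

Let $J$ be the smallest odd integer above $(16pd+12)\ell$. The construction uses $4J+1$ disjoint blocks, each of $m=\lfloor n/\{3(4J+1)\}\rfloor$ observations.

*A fit along given indices.* Under $\Lambda$, the law $\Lambda_d$ of $A^{\rm T}X$ does not depend on $A$. Call a dyadic subcube $Q$ of $[-1,1]^d$ *heavy* if $\Lambda_d(Q)\ge \ell^3/n$. For a heavy cube, let $b_Q$ be a vector of polynomials forming an orthonormal basis, under $\Lambda_d(\cdot\mid Q)$, of the polynomials of degree less than $\alpha$. From one block, with $Z_i=A^{\rm T}X_i$, compute
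$$\widehat\Sigma_Q=\frac{\sum_{i:Z_i\in Q}b_Q(Z_i)b_Q(Z_i)^{\rm T}}{m\Lambda_d(Q)},\qquad \widehat y_Q=\frac{\sum_{i:Z_i\in Q}b_Q(Z_i)T_i}{m\Lambda_d(Q)}.$$
Set $\widehat\theta_Q=\widehat\Sigma_Q^{-1}\widehat y_Q$ if all eigenvalues of $\widehat\Sigma_Q$ lie in $[1/(2M),2M]$, and $\widehat\theta_Q=0$ otherwise. With $Q$ the smallest heavy cube containing $A^{\rm T}x$, define
$$\widehat g_A(x)=b_Q(A^{\rm T}x)^{\rm T}\widehat\theta_Q,\qquad \widehat\pi_A=L_N\widehat g_A. \tag{2.1}$$

*Choice of the indices.* Let $\mathbf u$ be an orthonormal basis of $U_k(A,A')$, written as a vector. Compute $\widehat\pi_A$ from one block, and from a second block compute
$$\xi=m^{-1}\sum_i\{T_i-\widehat\pi_A(X_i)\}\mathbf u(X_i).$$
Two further blocks give an independent copy $\xi'$. Let $\widehat S_k(A,A')$ be the median of $\xi^{\rm T}\xi'$ over $J$ disjoint groups of four blocks. Choose
$$\widehat A\in\arg\min_{A\in\mathcal A}\ \max_{A'\in\mathcal A,\ k\in\mathcal K}k^{-2t}\,\widehat S_k(A,A'). \tag{2.2}$$
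Finally, let $\widehat\pi$ be the fit $\widehat\pi_{\widehat A}$ computed from the remaining block.

### 2.3. Estimation of the Average Treatment Effect

We need two auxiliary fits. The first, $\widetilde\pi$, is the least squares fit of $T$ over a minimal $n^{-\alpha/(2\alpha+d)}$-net of the propensity scores allowed by (C2). The net is taken inside that class, in the supremum norm on $\Omega$.

The second is a linear smoother of the outcomes. If $s_*\le d/4$, put $\widehat\mu_0=\widehat\mu_1=0$. Otherwise let $k_0=\lceil\ell^{3/(s-t)}\rceil$, and let $\widehat\mu_1$ be the least squares fit of $Y$ on $\mathcal P_{k_0}$ among the treated. We set it to zero unless the sample mean of $T\mathbf u\mathbf u^{\rm T}$ has smallest eigenvalue at least $\mathrm{expit}(-M)/(2M)$, where $\mathbf u$ is now an orthonormal basis of $\mathcal P_{k_0}$. Define $\widehat\mu_0$ in the same way from the controls.

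**Algorithm 1.** *Outcome-free estimator of $\tau$.*

1. Split the sample into three folds of nearly equal size.
2. Compute $\widetilde\pi,\widehat\mu_0,\widehat\mu_1$ from the first fold, and $\widehat\pi$ from the second.
3. Form
$$\widehat w_1=\frac2{\widetilde\pi}-\frac{\widehat\pi}{\widetilde\pi^2},\qquad \widehat w_0=\frac2{1-\widetilde\pi}-\frac{1-\widehat\pi}{(1-\widetilde\pi)^2}.$$
4. At each observation of the third fold, evaluate
$$\widehat\mu_1-\widehat\mu_0+T\widehat w_1(Y-\widehat\mu_1)-(1-T)\widehat w_0(Y-\widehat\mu_0).$$
5. Rotate the roles of the folds, and return the average $\widehat\tau$ of all $n$ values.

**Remark 1.** Step 4 has the augmented form of Robins et al. (1994). The fits $\widehat\mu_0,\widehat\mu_1$ are linear in the outcomes, with coefficients determined by the covariates and treatments. Hence $\widehat\tau$ is an outcome-free weighting estimator.

## 3. Asymptotic Properties

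For $\nu\in L^2(\Lambda)$, write
$$|\nu|_t=\|\nu\|+\sup_{k\ge1}k^t\|\nu-\Pi_k\nu\|.$$
Also let $r_n=n^{-1/2}+n^{-2(\alpha+t)/(4\alpha+d)}$. Conditions (C1)–(C4), with $\alpha>d/2$, are in force throughout this section.

The first lemma shows that the low-dimensional checks in (2.2) control imbalance in every smooth function of all $p$ covariates.

**Lemma 1.** *Uniformly in $A$ and $A'$, for every $e\in U_{2N}(A,A')$ and every $\nu\in L^2(\Lambda)$,*
$$|\langle fe,\nu\rangle|\lesssim|\nu|_t\sum_{k\in\mathcal K}k^{-t}\,\|\Pi_{U_k(A,A')}(fe)\|.$$

The next two lemmas describe the propensity fit before and after the indices are selected.

**Lemma 2.** *For every $A$ and every $u\in L^2(\Lambda)$, we have $\|\widehat\pi_A\|_\infty\le C$ and $\mathrm{var}\langle\widehat\pi_A,u\rangle\lesssim\ell^2\|u\|^2/n$. If $A$ is within $n^{-2}$ of $\beta$, then also $\|E\widehat\pi_A-L_N\pi\|^2\lesssim\ell^3/n$.*

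**Lemma 3.** *The selected fit satisfies $\|\widehat\pi\|_\infty\le C$ and $E\|\widehat\pi-\pi\|^2=o(1)$. For every nonrandom $\nu$,*
$$E\langle f(\widehat\pi-\pi),\nu\rangle^2\lesssim\ell^5r_n^2\,|\nu|_t^2.$$

The efficient influence function of Hahn (1998) is
$$\phi_{\rm eff}=\mu_1-\mu_0-\tau+\frac{T(Y-\mu_1)}{\pi}-\frac{(1-T)(Y-\mu_0)}{1-\pi}.$$

**Theorem 1.** *Let $\alpha>d/2$, let $p>d$ be arbitrary and fixed, and let $\widehat\tau$ be given by Algorithm 1.*

*(i) If $\min(s,\gamma)>d/4$, then*
$$\sup_{P\in\mathcal M}\ nE_P\Big\{\widehat\tau-\tau-\frac1n\sum_{i=1}^n\phi_{\rm eff}(X_i,T_i,Y_i)\Big\}^2\to0.$$

*(ii) If $s_*=\min(s,\gamma)\le d/4$, then*
$$\sup_{P\in\mathcal M}\{E_P(\widehat\tau-\tau)^2\}^{1/2}\lesssim(\log n)^{5/2}\,n^{-2(\alpha+s_*)/(4\alpha+d)}.$$

Since $\phi_{\rm eff}$ is bounded, part (i) gives asymptotic normality with the efficient variance, uniformly over any subset of $\mathcal M$ on which that variance is bounded away from zero.

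The next theorem applies to all outcome-free weights, however they are constructed.

**Theorem 2.** *Let $\alpha>d/2$.*

*(i) Suppose $s\le d/4$. Then, even if $f$ is known to equal one,*
$$R_n\gtrsim\begin{cases}\big(\sqrt{\log n}/n\big)^{2(\alpha+s)/(4\alpha+d)},&p>2\alpha+d-2s,\\[2pt] n^{-2(\alpha+s)/(2\alpha+2s+p)},&p\le2\alpha+d-2s.\end{cases}$$

*(ii) Suppose $\gamma<d/4$ and $p\ge6\alpha+2d$. Then, for every $s\ge0$,*
$$R_n\gtrsim n^{-2(\alpha+\gamma)/(4\alpha+d)-3s/p}.$$

*Both bounds are local in the propensity score. Let $\pi_0$ have at most $d-1$ indices and a link in $C^\alpha(M/2)$. The bounds remain valid when $\pi$ is restricted to any fixed supremum-norm neighborhood of $\pi_0$.*

Comparing the exponents in the two theorems gives the threshold.

**Corollary 1.** *Let $\alpha>d/2$.*

*(a) If $\min(s,\gamma)>d/4$, then $R_n\lesssim n^{-1/2}$ for every fixed $p>d$.*

*(b) We have $\sqrt n\,R_n\to\infty$ in each of the following cases:*

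* *$s\le d/4$ and $p>2(\alpha+s)$;*
* *$\gamma<d/4$ and $p>\max\{6\alpha+2d,\ 6s(4\alpha+d)/(d-4\gamma)\}$.*

*(c) If $s\le\min(\gamma,d/4)$ and $p>2\alpha+d-2s$, then $R_n$ equals $n^{-2(\alpha+s)/(4\alpha+d)}$ up to logarithmic factors.*

The loss in (b) is due to the restriction to outcome-free weights, as the following benchmark shows. It is an application of the calibration idea of Wang and Shah (2024) and Gu (2026), and we do not claim it as new.

**Proposition 1.** *If $\alpha>d/2$, then for every fixed $p>d$, even with $s=\gamma=0$, some estimator that is allowed to be nonlinear in the outcomes has root mean squared error $O(n^{-1/2})$ uniformly over $\mathcal M$.*

**Remark 2.** Suppose that the outcome regressions and the density are Lipschitz. With at most three indices, outcome-free weights can be uniformly efficient in every dimension. With four or more indices and $p>2\alpha+2$, they cannot have worst-case error of order $n^{-1/2}$. A smoother link raises the dimension at which the failure begins, but it does not move the threshold $d/4$.

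**Remark 3.** The least favorable laws in Theorem 2 lie near propensity scores with fewer than $d$ indices, where the information for $\beta$ degenerates. The theorem therefore does not contradict root-$n$ limit theory at a fixed, identified law.

## 4. Conclusion and Discussions

In the model studied here, dimension reduction frees outcome-free weighting from the curse of dimensionality once the outcome regressions and the covariate density have more than a quarter of a derivative per index. Above this threshold no efficiency has to be given up. Below it, and for large $p$, the adjustment must use the outcomes in order to achieve a uniform root-$n$ rate.

The results also give a worst-case answer to the question of Liu, Ma and Wang (2018) about nested models, which they posed in terms of variances at a fixed law. Consider enlarging the propensity model from $d-1\ge1$ indices to $d$, with $\alpha>d/2$. If $\min(s,\gamma)>d/4$, the enlargement costs nothing to first order, since the same efficiency bound is attained uniformly in both models. If $(d-1)/4<\min(s,\gamma)<d/4$ and $p$ is large, the smaller model admits uniformly efficient outcome-free weights. The larger model then admits none with a uniform root-$n$ rate, even when the propensity score is confined to a neighborhood of a member of the smaller model.

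Our results have several limits. Algorithm 1 establishes attainability and is not intended as a practical procedure: it searches a large net, uses the model constants, and may produce negative weights. We report no numerical study. Its analysis uses the geometry of the ball and does not cover discrete covariates or growing $p$. The lower bounds concern mean squared error. We have not settled root-$n$ attainability at the boundary $\gamma=d/4<s$, and below the threshold our bounds need not match outside the range of Corollary 1(c).

## Appendix

### A.1. Approximation Facts and Proof of Lemma 1

We use three known facts.

**(F1)** By Jackson's theorem, each $g\in C^u(M)$ has approximants $g_k\in\mathcal P_k$ with $\sup_\Omega|g-g_k|\lesssim k^{-u}$. If $u\ge t$, approximating $g\nu$ by $g_j\Pi_j\nu$ with $j=\lfloor k/2\rfloor$ shows that $|g\nu|_t\lesssim|\nu|_t$. Also, $|\nu|_t\le2k^t\|\nu\|$ for $\nu\in\mathcal P_k$.

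**(F2)** The operators $L_N$ are bounded on $L^\infty(\Omega)$, uniformly in $N$ (Petrushev and Xu, 2008). By their definition they are self-adjoint contractions of $L^2(\Lambda)$. Moreover $g-L_Ng$ is orthogonal to $\mathcal P_N$, and $\|g-L_Ng\|\le\|g-\Pi_Ng\|$.

**(F3)** The projection $\Pi_k$ maps square integrable functions of $A^{\rm T}x$ into $V_{A,k}$. This fact underlies ridge approximation on the ball (Petrushev, 1998), and it can be seen as follows. Under $\Lambda$, given $A^{\rm T}X=z$, the remaining coordinates are uniform on a ball of radius $(1-|z|^2)^{1/2}$. Their odd moments vanish, and their moments of even order $j$ are multiples of $(1-|z|^2)^{j/2}$. Conditional expectation given $A^{\rm T}X$ therefore preserves $\mathcal P_k$. Being self-adjoint, it commutes with $\Pi_k$.

*Proof of Lemma 1.* The argument is in the spirit of inverse-closedness results such as Jaffard (1990). Write $U_k=U_k(A,A')$ and $U=U_{2N}$. By (F3), $\Pi_kU=U_k\subset U$ for $k\le2N$. Hence $\Pi_U$ commutes with every $\Pi_k$.

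Let $\varphi$ be the projection of $\nu$ onto $U$ in $L^2(f\,d\Lambda)$. Then $\langle fe,\nu\rangle=\langle fe,\varphi\rangle$ and $\|\varphi\|\le M\|\nu\|$. The normal equations $\Pi_U(f\varphi)=\Pi_U(f\nu)$ can be written as
$$\varphi=\Pi_U\{(1-f/M)\varphi+f\nu/M\}.$$
Let $E_k=\|\varphi-\Pi_k\varphi\|$. For $j,k\ge1$, with $f_j$ from (F1),
$$(1-f/M)\varphi=(1-f/M)(\varphi-\Pi_k\varphi)+(1-f_j/M)\Pi_k\varphi+M^{-1}(f_j-f)\Pi_k\varphi.$$
The middle term belongs to $\mathcal P_{k+j}$. Since $0\le1-f/M\le1-M^{-2}$, $t\le\gamma$ and $|f\nu|_t\lesssim|\nu|_t$, applying $I-\Pi_{k+j}$ gives
$$E_{k+j}\le(1-M^{-2})E_k+Cj^{-t}|\nu|_t.$$

Choose $\epsilon\in(0,1/2)$ so that $\varrho=(1-M^{-2})(1-\epsilon)^{-t}<1$. The quantity $S=\sup_kk^tE_k$ is finite because $\varphi$ is a polynomial. For $i\ge1/\epsilon$, take $j=\lfloor\epsilon i\rfloor$ and $k=i-j$ to obtain $i^tE_i\le\varrho S+C|\nu|_t$. For smaller $i$, we have $i^tE_i\lesssim\|\varphi\|$. Thus $S\lesssim|\nu|_t$.

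Finally, write
$$\varphi=\Pi_1\varphi+\sum_{k\in\mathcal K,\,k\ge2}(\Pi_k-\Pi_{k/2})\varphi.$$
The term indexed by $k$ lies in $U_k$ and has norm $O(k^{-t}|\nu|_t)$. The Cauchy–Schwarz inequality completes the proof. □

### A.2. Proof of Lemma 2

Put $q=\ell^3/n$. Because $\Lambda_d$ has a bounded density, the heavy cubes occupy $O(\ell)$ generations, and there are $O(n)$ of them.

For a heavy cube $Q$, let $D_Q$ be the set of $x\in\Omega$ for which $Q$ is the smallest heavy cube containing $A^{\rm T}x$. These sets partition $\Omega$ up to a null set. If $x\in D_Q$, then $A^{\rm T}x$ lies in a child of $Q$ that is not heavy. Therefore
$$\Lambda(D_Q)\le\min\{2^dq,\Lambda_d(Q)\}.$$

*Boundedness.* The set $\{x\in\Omega:A^{\rm T}x\in Q\}$ is convex. By John's theorem, an affine image of it lies between balls of radii $1$ and $p$. Equivalence of norms on polynomials of fixed degree then gives $|b_Q(A^{\rm T}x)|\le C$ on this set.

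The eigenvalues of $E\widehat\Sigma_Q$ lie in $[1/M,M]$, and $mq\gtrsim\ell^2$. By Bernstein's inequality, all the matrices $\widehat\Sigma_Q$ pass the eigenvalue check outside an event of probability $Cn\exp(-c\ell^2)$. When $\widehat\Sigma_Q$ passes, $Q$ contains at most $2Mm\Lambda_d(Q)$ of the $Z_i$, because the constant function is in the span of $b_Q$. Hence $|\widehat y_Q|\le C$ in that case, and $\widehat g_A$ is always bounded. By (F2), so is $\widehat\pi_A$.

*Variance.* Replace one observation by an independent copy, and let $Z,Z'$ be the two index values. Suppose all checks pass in both samples. Then $\widehat\theta_Q$ changes only if $Q$ contains $Z$ or $Z'$, and it changes by at most $C/\{m\Lambda_d(Q)\}$. The change in $\langle\widehat g_A,u\rangle$ is thus at most
$$\frac Cm\sum_{Q\ni Z\text{ or }Z'}\Lambda_d(Q)^{-1/2}\|u1_{D_Q}\|.$$
The sum has $O(\ell)$ terms, and $\mathrm{pr}(Z\in Q)\le M\Lambda_d(Q)$. The second moment of this bound is therefore $O(\ell\|u\|^2/m^2)$. Failed checks contribute $O(n e^{-c\ell^2}\|u\|^2)$. The Efron–Stein inequality gives
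$$\mathrm{var}\langle\widehat g_A,u\rangle\lesssim\ell\|u\|^2/m\lesssim\ell^2\|u\|^2/n.$$
Since $\langle\widehat\pi_A,u\rangle=\langle\widehat g_A,L_Nu\rangle$, the same bound holds for $\widehat\pi_A$.

*Bias.* Suppose $A$ is within $n^{-2}$ of $\beta$, and let $h_Q$ be the side length of $Q$. Since $\alpha>1/2$, on $\{A^{\rm T}x\in Q\}$ the function $\pi$ is within $C(h_Q^\alpha+n^{-1})$ of a polynomial in $A^{\rm T}x$ of degree less than $\alpha$. Least squares reproduces that polynomial. When the check passes, the conditional mean of $\widehat g_A$ given the covariates is therefore within $C(h_Q^\alpha+n^{-1})$ of $\pi$ on $D_Q$. Consequently
$$\|E\widehat g_A-\pi\|^2\lesssim\sum_Q\Lambda(D_Q)h_Q^{2\alpha}+n^{-2}\lesssim q\sum_{j\ge0}2^{j(d-2\alpha)}+n^{-2}\lesssim q.$$
Applying the contraction $L_N$ finishes the proof. □

### A.3. Proof of Lemma 3

For each fixed $A$, define the nonrandom quantities
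$$\bar\pi_A=E\widehat\pi_A,\qquad e_A=\pi-\bar\pi_A,\qquad S_k(A,A')=\|\Pi_{U_k(A,A')}(fe_A)\|^2.$$
By (F3), $\widehat\pi_A$ and $\bar\pi_A$ belong to $V_{A,2N}$. The choice of $N$ gives
$$N^{-\alpha-t}+n^{-1/2}\max_{k\in\mathcal K}k^{d/4-t}\lesssim r_n.$$

*Accuracy of the criterion.* We have $|E\xi|^2=S_k(A,A')$. By Lemma 2 and the law of total variance, the covariance matrix of $\xi$ has operator norm at most $v_n=C\ell^2/n$. Thus $\xi^{\rm T}\xi'$ has mean $S_k$ and variance at most $2v_nS_k+Cv_n^2k^d$. By Chebyshev's inequality, with probability at least $7/8$,
$$|\xi^{\rm T}\xi'-S_k|\le S_k/2+Cv_nk^{d/2}.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-J/4}\le n^{-4pd-3}$. A union bound gives an event $\mathcal G$, of probability at least $1-n^{-2}$, on which
$$k^{-2t}|\widehat S_k(A,A')-S_k(A,A')|\le\tfrac12k^{-2t}S_k(A,A')+C\ell^2r_n^2 \tag{A.1}$$
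for all $A,A'\in\mathcal A$ and $k\in\mathcal K$.

*The true indices make the criterion small.* By (F1) and (F2), for every $\nu$,
$$|\langle f(\pi-L_N\pi),\nu\rangle|\le\|\pi-L_N\pi\|\,\|(I-\Pi_N)(f\nu)\|\lesssim N^{-\alpha-t}|\nu|_t. \tag{A.2}$$
Choose $A_0\in\mathcal A$ within $n^{-2}$ of $\beta$. Apply (A.2) to unit vectors $\nu\in U_k(A_0,A')$, for which $|\nu|_t\le2k^t$. Together with Lemma 2, this gives $k^{-2t}S_k(A_0,A')\lesssim\ell^3r_n^2$ for all $A'$ and $k\in\mathcal K$. By (2.2) and (A.1), on $\mathcal G$,
$$k^{-2t}S_k(\widehat A,A_0)\lesssim\ell^3r_n^2\qquad(k\in\mathcal K). \tag{A.3}$$

*Bias of the selected fit.* Let $\pi^\circ(x)=\mathrm{expit}\{\eta(A_0^{\rm T}x)\}$, so that $\|\pi-\pi^\circ\|_\infty\lesssim n^{-1}$. Decompose
$$e_{\widehat A}=e'+e,\qquad e'=\pi-L_N\pi^\circ,\qquad e=L_N\pi^\circ-\bar\pi_{\widehat A}\in U_{2N}(\widehat A,A_0).$$
By (A.2), $|\langle fe',\nu\rangle|\lesssim r_n|\nu|_t$ for every $\nu$. Combined with (A.3), this shows that on $\mathcal G$,
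$$k^{-t}\|\Pi_{U_k(\widehat A,A_0)}(fe)\|\lesssim\ell^{3/2}r_n\qquad(k\in\mathcal K). \tag{A.4}$$
Since $|\mathcal K|\lesssim\ell$, Lemma 1 yields $|\langle fe_{\widehat A},\nu\rangle|\lesssim\ell^{5/2}r_n|\nu|_t$ on $\mathcal G$. Off $\mathcal G$, the function $e_{\widehat A}$ is still bounded. The last block is independent of $\widehat A$, so the variance bound of Lemma 2 applies conditionally. This proves the displayed bound of Lemma 3.

*Consistency.* We have $\|e\|^2\le M\langle fe,e\rangle\le M\|e\|\,\|\Pi_{U_{2N}}(fe)\|$. By (A.4) and $t<\alpha$, on $\mathcal G$,
$$\|e\|\lesssim\ell^{3/2}N^tr_n=o(1).$$
Also $\|e'\|=o(1)$. Summing the variance bound of Lemma 2 over an orthonormal basis of $V_{A,2N}$ gives $E\|\widehat\pi_A-\bar\pi_A\|^2\lesssim\ell^2N^d/n=o(1)$, uniformly in $A$. Hence $E\|\widehat\pi-\pi\|^2=o(1)$. □

### A.4. Proof of Theorem 1

It suffices to treat the treated arm and one ordering of the folds. The control arm follows on replacing $T,\pi,\widetilde\pi,\widehat\pi$ by their complements. We drop the subscript $1$.

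*The auxiliary fits.* The class in (C2) has supremum-norm entropy $O(\epsilon^{-d/\alpha})$ at radius $\epsilon$. With $\epsilon_n=n^{-\alpha/(2\alpha+d)}$, Bernstein's inequality and a union bound over the net give the standard least squares bound
$$\mathrm{pr}(\|\widetilde\pi-\pi\|^2>C\epsilon_n^2+x)\le2e^{-cnx}\qquad(x>0).$$
Therefore
$$E\|\widetilde\pi-\pi\|^4\lesssim n^{-4\alpha/(2\alpha+d)}, \tag{A.5}$$
which is smaller than $1/n$ by a power of $n$.

In case (i), let $\mu^\circ\in\mathcal P_{k_0}$ satisfy $\|\mu-\mu^\circ\|_\infty\lesssim k_0^{-s}$. Considering $k<k_0$ and $k\ge k_0$ separately shows that $|\mu-\mu^\circ|_t\lesssim k_0^{t-s}$. Nikolskii's inequality states that $\|u\|_\infty\lesssim k_0^p\|u\|$ on $\mathcal P_{k_0}$. By Chebyshev's inequality, the eigenvalue check therefore fails with probability $O(\ell^C/n)$.

When the check passes, $\|\cdot\|^2$ is bounded on $\mathcal P_{k_0}$ by a constant times the squared empirical norm on the treated. Then $\|\widehat\mu\|\le C$, and the conditional mean of $\|\widehat\mu-\mu^\circ\|^2$ is $O(k_0^{-2s}+k_0^p/n)$. It follows that
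$$E|\widehat\mu-\mu|_t^2\lesssim k_0^{2(t-s)}+\ell^C/n\lesssim\ell^{-6},\qquad\|\widehat\mu\|_\infty\lesssim\ell^C. \tag{A.6}$$
In case (ii), $\widehat\mu=0$ and $|\widehat\mu-\mu|_t\lesssim1$.

*The remainder.* The summand $\widehat\mu+T\widehat w(Y-\widehat\mu)$ differs from $\mu+T(Y-\mu)/\pi$ by
$$\Delta=(1-T\widehat w)(\widehat\mu-\mu)+T(\widehat w-1/\pi)(Y-\mu).$$
The definition of $\widehat w$ gives the identity
$$\pi\widehat w-1=\frac{\pi(\pi-\widehat\pi)}{\widetilde\pi^2}-\Big(1-\frac\pi{\widetilde\pi}\Big)^2. \tag{A.7}$$

Condition on the first two folds. Since $\widehat w$ is bounded, the average of $\Delta$ over the third fold has conditional variance at most
$$Cn^{-1}\big(\|\widehat\mu-\mu\|^2+\|\widehat\pi-\pi\|^2+\|\widetilde\pi-\pi\|^2\big).$$
The expectation of this bound is $o(1/n)$ in case (i) and $O(1/n)$ in case (ii).

By (A.7), the conditional mean of $\Delta$ is
$$\langle f(\pi-\widehat\pi),\nu\rangle-\langle f(1-\pi/\widetilde\pi)^2,\mu-\widehat\mu\rangle,\qquad\nu=\pi\widetilde\pi^{-2}(\mu-\widehat\mu).$$
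The second term has mean square $o(1/n)$, by (A.5) and the bound on $\|\widehat\mu\|_\infty$. In the first term, $\nu$ is independent of $\widehat\pi$. Since $\pi\widetilde\pi^{-2}\in C^\alpha(C)$, (F1) gives $|\nu|_t\lesssim|\mu-\widehat\mu|_t$. By Lemma 3, the first term has mean square at most
$$C\ell^5r_n^2\,E|\mu-\widehat\mu|_t^2.$$
In case (i), $r_n\lesssim n^{-1/2}$, so (A.6) makes this $O\{1/(n\ell)\}$. In case (ii), it is $O(\ell^5n^{-4(\alpha+s_*)/(4\alpha+d)})$. Both assertions follow. □

### A.5. Proof of Theorem 2

We use random-sign perturbations, as in Ingster and Suslina (2003) and Robins et al. (2009). They are combined with a change-of-measure comparison of bias and variance, in the spirit of Brown and Low (1996).

After a rotation, $\pi_0$ depends only on $x_1,\ldots,x_{d-1}$. In every law below, $Y^*(0)=0$ and $Y^*(1)\in\{-1,1\}$ has conditional mean $\mu_1$, independently of $T$ given $X$.

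Fix weights whose worst-case root mean squared error is $R<\infty$. Let $E_0$ denote expectation under $f=1$, $\pi=\pi_0$ and $\mu_1=0$. Under this law the treated outcomes are independent random signs, so
$$E_0\sum_iT_iW_i^2\le R^2. \tag{A.8}$$

*Step 1: a ripple in a random direction.* Let $p'=p$ in part (i) and $p'=p-1$ in part (ii). Choose a nonzero, infinitely differentiable $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$ and with vanishing moments of orders $0,\ldots,p$. Put $\Psi(z)=\prod_{k\le d}\psi(z_k)$.

Draw independently a vector $v$ uniform on the unit sphere of the coordinates $d,\ldots,p'$, a shift $\omega$ uniform on $[0,1]^d$, and random signs $\varepsilon_j$. Let the columns of $B$ be the first $d-1$ coordinate vectors and $v$. Define
$$F(x)=\sum_{j\in\mathbb Z^d}\varepsilon_j\Psi(B^{\rm T}x/h-\omega-j),\qquad\pi=\pi_0+bF,\qquad b=c_0h^\alpha.$$
For a small constant $c_0$, this $\pi$ satisfies (C2), and it is within $b$ of $\pi_0$. The constants $C$ below do not depend on $c_0$.

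Write $\mathbb E$ for expectation over the prior. Then $|F|\le1$, $\mathbb EF(x)=0$ and $\mathbb EF(x)^2=\kappa$, where $\kappa=\int\Psi^2$. We claim that, for every bounded nonrandom $u$,
$$\mathbb E\langle F,u\rangle^2\le Ch^{p'}\|u\|_\infty^2. \tag{A.9}$$

To see this, let $\rho(z)=\int\psi(y)\psi(y+z)\,dy$. Averaging over the signs and the shift gives $\mathbb EF(x)F(y)=K\{(x-y)/h\}$, where
$$K(z)=\Big\{\prod_{k<d}\rho(z_k)\Big\}\,\mathbb E\rho(v^{\rm T}z).$$
The spectral density of $\rho$ is proportional to $|\widehat\psi|^2$, where $\widehat\psi$ is the Fourier transform of $\psi$. Use polar coordinates for $\zeta'=(\zeta_d,\ldots,\zeta_{p'})$. The spectral density of $K$ on $\mathbb R^{p'}$ is then proportional to
$$\Big\{\prod_{k<d}|\widehat\psi(\zeta_k)|^2\Big\}\,|\widehat\psi(|\zeta'|)|^2\,|\zeta'|^{-(p'-d)}.$$
This function is bounded, because of the vanishing moments of $\psi$. Convolution with $K(\cdot/h)$ therefore has norm $O(h^{p'})$ on $L^2(\mathbb R^{p'})$. This proves (A.9), after integrating out $x_p$ when $p'=p-1$.

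*Step 2: the weights cannot follow the ripple.* The likelihood ratio of $T_j$ given $X_j$, under $\pi$ against $\pi_0$, is
$$\lambda_j=1+bF(X_j)\frac{T_j-\pi_0(X_j)}{\pi_0(X_j)\{1-\pi_0(X_j)\}}.$$
For a nonrandom function $g$ with $0\le g\le1$, define
$$\Xi_i=g(X_i)\,\mathbb E\Big\{F(X_i)\prod_{j\ne i}\lambda_j\Big\}.$$
Let $F'$ be an independent copy of $F$, and put
$$I_1=\langle F,F'g^2\rangle,\qquad I_2=\langle F,F'/\{\pi_0(1-\pi_0)\}\rangle.$$
Independence of the observations gives $E_0\Xi_i^2=\mathbb E\{I_1(1+b^2I_2)^{n-1}\}$. Since $\mathbb EI_1=0$,
$$E_0\Xi_i^2\le nb^2\,\mathbb E\big(|I_1I_2|e^{nb^2|I_2|}\big).$$

Condition on $(F',v,\omega)$. Then $I_1$ and $I_2$ are linear in the signs $\varepsilon_j$. The $j$th coefficient is bounded by a constant times the $\Lambda$-measure of the $j$th cell. These measures are $O(h^d)$ and sum to at most one, so the squared coefficients sum to $O(h^d)$. Now apply Hölder's inequality with exponents $(4,4,2)$, Khintchine's inequality and Hoeffding's bound. The conditional mean of $|I_1I_2|e^{nb^2|I_2|}$ is at most $C\exp(Cn^2b^4h^d)$ times the conditional mean of $I_1^2+I_2^2$. By (A.9),
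$$E_0\Xi_i^2\le Cnb^2h^{p'}\exp(Cn^2b^4h^d).$$
With (A.8) and the Cauchy–Schwarz inequality, this gives
$$E_0\sum_i|T_iW_i\Xi_i|\le CR\,nbh^{p'/2}\exp(Cn^2b^4h^d). \tag{A.10}$$

Finally, put $\widetilde F=F\pi_0/\pi=F-bF^2/\pi$. It satisfies
$$T_i\lambda_i\widetilde F(X_i)=T_iF(X_i),\qquad\mathbb E\langle\widetilde F,g\rangle\le-b\kappa\int g\,d\Lambda. \tag{A.11}$$

*Step 3: proof of (i).* Take $f=1$, $g=1$ and $\mu_1=a\widetilde F$, with $a=c_0h^s$. Because $s<\alpha$, condition (C4) holds for small $c_0$. By (A.11), the prior mean of $\tau$ is at most $-\kappa ab$, while the prior mean of $E\widehat\tau$ equals $aE_0\sum_iT_iW_i\Xi_i$. Under each law the absolute bias is at most $R$. Hence (A.10) gives
$$R\ge\frac{\kappa ab}{1+Cab\,nh^{p/2}\exp(Cn^2b^4h^d)}. \tag{A.12}$$

If $p>2\alpha+d-2s$, take $h=(\sqrt\ell/n)^{2/(4\alpha+d)}$. The exponential in (A.12) is then $n^{Cc_0^4}$. Up to logarithmic factors, $ab\,nh^{p/2}$ is $n^{1-(2\alpha+2s+p)/(4\alpha+d)}$, a negative power of $n$. For small $c_0$ the denominator is bounded.

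If $p\le2\alpha+d-2s$, take $h=n^{-2/(2\alpha+2s+p)}$. Then both $ab\,nh^{p/2}$ and $n^2b^4h^d$ are bounded.

In either case $R\gtrsim h^{\alpha+s}$, which is the assertion.

*Step 4: proof of (ii).* Take $h=n^{-2/(4\alpha+d)}$ and $H=n^{-3/p}$. The condition on $p$ implies $H\ge h$ and $nbh^{(p-1)/2}\le1$. Also $n^2b^4h^d\le1$. With further independent signs $\varepsilon'_j$, define
$$G(x)=\sum_j\varepsilon_j'\prod_{k\le p}\psi(x_k/H-j_k),$$
where the sum is over the grid cubes $H(j+[0,1]^p)$ contained in $\Omega$. The function $g=G^2$ is nonrandom, and $\int g\,d\Lambda\gtrsim1$. Set
$$f=1+a'G\widetilde F,\qquad\mu_1=aG,\qquad a'=c_0h^\gamma,\qquad a=c_0H^s.$$
The function $\widetilde F$ does not depend on $x_p$, and $\int\psi=0$, so $f$ integrates to one. Since $H\ge h$ and $\gamma<\alpha$, conditions (C3) and (C4) hold for small $c_0$.

Here $\tau=aa'\langle\widetilde F,g\rangle$. Thus $|\tau|\lesssim aa'$, and (A.11) gives $|\mathbb E\tau|\gtrsim aa'b$.

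Let $\mathcal E$ be the event that no two of the $X_i$ share a grid cube. Under every law in the prior, $\mathrm{pr}(\mathcal E^c)\lesssim n^2H^p=1/n$. Therefore
$$|E(\widehat\tau1_{\mathcal E^c})|\lesssim(R+aa')n^{-1/2}.$$
On $\mathcal E$, averaging $G(X_i)\prod_jf(X_j)$ over the signs $\varepsilon'$ gives $a'g(X_i)\widetilde F(X_i)$. By (A.11), the prior mean of $E(\widehat\tau1_{\mathcal E})$ is thus
$$aa'E_0\Big(1_{\mathcal E}\sum_iT_iW_i\Xi_i\Big),$$
which is $O(R)$ by (A.10). Bounding each bias by $R$ again, we obtain
$$aa'b\lesssim R+aa'n^{-1/2}.$$
Since $\sqrt n\,b\to\infty$, it follows that $R\gtrsim aa'b\gtrsim H^sh^{\alpha+\gamma}$, as claimed.

In both parts $b\to0$, which proves the statement about neighborhoods of $\pi_0$. □

### A.6. Proof of Proposition 1

We estimate $E\{Y^*(1)\}$; the other arm is symmetric. Split the sample in two, with empirical means $\mathbb P_1$ and $\mathbb P_2$. Compute $\widetilde w=1/\widetilde\pi$ from the first half.

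Let $\mathcal D$ be the class of differences $1/\pi'-1/\pi''$, where $\pi'$ and $\pi''$ satisfy (C2). For the observations in the second half, choose numbers $y_i\in[-1,1]$ to minimize the convex function
$$\Gamma(y)=\sup_{u\in\mathcal D}|\mathbb P_1(uTY)-\mathbb P_2(uy)|,$$
taking the minimizer of least norm. These numbers depend on the second half only through its covariates.

The class $\mathcal D$ has supremum-norm entropy $O(\epsilon^{-d/\alpha})$, so its entropy integral is finite. Comparing with the choice $y_i=\pi(X_i)\mu_1(X_i)$ and applying the entropy maximal inequality to each half gives $E\Gamma(y)^2\lesssim1/n$.

The estimator is
$$\mathbb P_1(\widetilde wTY)-\mathbb P_2\{(T\widetilde w-1)\widetilde wy\}.$$
With $u=\widetilde w-1/\pi\in\mathcal D$, its difference from the unbiased average $\mathbb P_1(TY/\pi)$ is
$$\{\mathbb P_1(uTY)-\mathbb P_2(uy)\}-\mathbb P_2\{(T-\pi)\widetilde w^2y\}-\mathbb P_2(\pi u^2y).$$
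The first term is at most $\Gamma(y)$ in absolute value. Given the first half and all covariates, the second is an average of independent, bounded, centered variables. The third has mean square $O(E\|u\|^4+1/n)$, which is $O(1/n)$ by (A.5). Each term therefore has mean square $O(1/n)$. □
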